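# The Price of Covariate Shift Is a Factorization Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, labeled data come from a training distribution, and the test distribution supplies only unlabeled data. We ask how many samples are needed to undo the shift completely. The goal is to select $m$ training samples whose joint law is close to that of $m$ independent labeled test samples. The labeling function and the training distribution are unrestricted.

For every class $\mathcal F$ containing the log density ratio, we give an algorithm whose Hellinger error from $n\ge 7Bm$ samples is $O(\Gamma_n(\mathcal F)\sqrt{Bm/n})$, up to an exponentially small term. Here $B$ bounds the ratio and $\Gamma_n(\mathcal F)$ is the $\gamma_2$ factorization norm of $\mathcal F$ on $n$ points. For weak shifts, this is optimal for every class, up to a factor $\log n$.

For a radius-$R$ ball in a reproducing kernel Hilbert space with bounded kernel, the algorithm runs in polynomial time, and the worst-case sample complexity at error $\delta$ is $\Theta(BR^2m/\delta^2)$. Every statistical procedure therefore survives such a shift at a constant-factor cost. For an $\ell_1$ ball, in contrast, $\Omega(m^2)$ samples are necessary.

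## 1 Introduction

Statistical procedures are usually analyzed for independent samples from the population in which they will be used. Under *covariate shift* [Shi00], such samples are not available. We instead have labeled samples $(x,f(x))$ with $x\sim p_{\rm tr}$, and unlabeled samples from $p_{\rm te}$.

Adil and Błasiok [AB25] studied this setting for an arbitrary bounded $f$, placing all assumptions on the distributions. Their most general result assumes that the density ratio $w=p_{\rm te}/p_{\rm tr}$ has its logarithm in a reproducing kernel Hilbert space (RKHS). It estimates $\mathbb E_{p_{\rm te}}f$ to accuracy $\varepsilon$ from $O(\varepsilon^{-8})$ samples.

Mean estimation is useful because other tasks reduce to it. One would like a single correction that serves every procedure, including tests, confidence intervals and learning algorithms that are not built from averages. We therefore study *sample conversion*: output $m$ labeled samples whose joint law is close to that of $m$ independent labeled samples from $p_{\rm te}$.

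If $w$ is known and at most $B$, rejection sampling does this with about $Bm$ training samples. If $w$ is estimated, the errors add up over the $m$ outputs, so the estimate needs squared error about $1/m$. The regret bound for kernel logistic regression in [AB25] is of order $n^{-1/2}$, which leads to $n\approx m^2$. This raises two questions.

1. Can an unknown shift be undone with only a constant factor more samples?
2. Which property of a class of density ratios determines the cost?

### 1.1 Related Works

**Rejection Sampling and Resampling.** Block and Polyanskiy [BP23] studied the sample complexity of approximate rejection sampling when the ratio is known. Park et al. [PDLB22] used rejection sampling to calibrate prediction sets under covariate shift. Thams et al. [TSPP23] showed that an arbitrary test can be applied to a weighted resample of size $o(\sqrt n)$, or to a rejection sample when the weights are known and bounded. Guo and Shah [GS23] allow an estimated ratio in rejection sampling, and note that their condition appears to require a large separate sample. These approaches all fix the weights before sampling.

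**Balancing and Discrepancy.** Kernel mean matching [HSG+06] and two-sample thinning [Lei26] make empirical averages agree, but do not control the joint law of the retained points. Our algorithm is close in spirit to the Gaussian fixed point walk of Liu, Sah and Sawhney [LSS22], and to its refinement by Aden-Ali [Ade26]. Those walks balance vectors while preserving a centered Gaussian law. Ours preserves a Gaussian whose center is unknown to the algorithm. Matoušek, Nikolov and Talwar [MNT20] proved that the $\gamma_2$ norm approximates hereditary discrepancy up to logarithmic factors. Lemma 4.3 adapts their argument.

**Conditioning and Reversibility.** Conditioning on a sufficient statistic removes an unknown logistic parameter [Ros84], and Barber and Janson [BJ22] do this approximately with a Gaussian perturbation. We also borrow Creutz's auxiliary "demon" variable [Cre83], the reversibility argument behind Burke's theorem [Kel79], and delayed rejection [TM99]. The operator inequality in Lemma 3.4 is a variant of Gao's quantum union bound [Gao15].

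### 1.2 Our Results

Let $\Gamma_n(\mathcal F)$ be the least $R$ such that, on any $n$ points, $\mathcal F$ lies in the radius-$R$ ball of some kernel bounded by one. The kernel may depend on the points. Errors are measured in Hellinger distance, which also bounds total variation.

**Theorem 1.1 (Informal Statement of Theorem 4.1).** *Let $\mathcal F$ be any class, let $\ln w\in\mathcal F$ up to an additive constant, and let $w\le B$. From $n\ge7Bm$ samples one can produce $m$ labeled test samples with error $O(\Gamma_n(\mathcal F)\sqrt{Bm/n}+e^{-cm})$.*

For example, let $\ln w$ be a combination of axis-parallel boxes in $\mathbb R^d$ with total weight at most $R$, as in an ensemble of decision trees. Then $\Gamma_n\le R\cdot O(\log n)^d$ [MNT20]. Conversion is nearly linear in every fixed dimension, without any smoothness.

The factorization norm is also necessary.

**Theorem 1.2 (Informal Statement of Theorem 4.2).** *For every class $\mathcal F$ containing zero, taken modulo constants and scaled so that its shifts are sufficiently weak, every algorithm has error $\Omega(\Gamma_n(\mathcal F)\sqrt{m/n}/\log n)$.*

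Thus $\Gamma_n$ is, up to a logarithm, the smallest complexity measure that scales linearly with the class and can appear in Theorem 1.1. In particular, such a bound can hold with a constant in place of $\Gamma_n$ only if, on any $n$ points, the class lies in a kernel ball of radius $O(\log n)$. In this sense the kernel assumption of [AB25] is forced.

For kernel balls we get the exact order, with no restriction to weak shifts.

**Theorem 1.3 (Informal Statement of Theorems 5.1 and 5.2).** *If the kernel is bounded by one and $\|\ln w\|_{\mathcal H}\le R$, the worst-case sample complexity of conversion at error $\delta$ is $\Theta(BR^2m/\delta^2)$, and it is attained in polynomial time. For each fixed pair of distributions, $(1+o(1))Bm$ training samples and $(1+o(1))m$ test samples give vanishing error.*

So not knowing the ratio costs asymptotically no training samples. Hilbert geometry matters here: the next class has Rademacher complexity $O(\sqrt{\log m/n})$, almost that of a kernel ball.

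**Theorem 1.4 (Informal Statement of Theorem 6.1).** *For log-linear shifts on $\{\pm1\}^{\mathrm{poly}(m)}$ with coefficients in the unit $\ell_1$ ball, conversion at constant error requires $\Omega(m^2)$ samples.*

## 2 Preliminaries

**Notation.** All distributions live on a measurable space $U$. We assume that $w=dp_{\rm te}/dp_{\rm tr}$ exists and is positive. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. Running times count real arithmetic operations and Gaussian draws.

### Distances

We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $d_H(P,Q)^2=1-\int\sqrt{dP\,dQ}$. The Hellinger distance $d_H$ is a metric and does not increase under post-processing. It satisfies
$$d_H^2\le d_{TV}\le\sqrt2\,d_H,\qquad 2d_H^2\le D_{KL}.$$
If two joint laws have the same first marginal, their $d_H^2$ is the average of $d_H^2$ between the conditional laws.

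### Converters

**Definition 2.1.** A *converter* receives labeled training samples and unlabeled test samples. It returns $m$ labeled points or a failure symbol $\bot$. Its *error* is the supremum, over measurable $f:U\to[-1,1]$, of the Hellinger distance between its output and $m$ independent pairs $(x,f(x))$ with $x\sim p_{\rm te}$.

For a class $\mathcal F$ of functions on $U$, let $\mathrm{err}(\mathcal F,B,n,m)$ be the least worst-case error of a converter with $n$ samples of each kind. The worst case is over all pairs with $\ln w\in\mathcal F+\mathbb R$ and $w\le B$.

When a procedure is run on the output of a converter with error $\delta$, the probability of any outcome changes by at most $\sqrt2\,\delta$.

**Fact 2.2.** *For pairs supported on a fixed finite set, a converter with error $\delta$ yields a randomized rule that sees only the sample points, returns $\bot$ or $m$ points occurring in the training sample, and has output within Hellinger distance $\delta$ of $p_{\rm te}^{\otimes m}$.*

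*Proof.* Draw the values of $f$ on the finite set independently and uniformly from $[-1,1]$, and run the converter. Return $\bot$ if an output point lies outside the set or has the wrong label. Otherwise return the points. A point absent from the training sample has the right label with probability zero. ∎

### The Factorization Norm

**Definition 2.3.** For a finite $X\subseteq U$, let $\gamma_2(\mathcal F|_X)$ be the least $R$ for which there are vectors with $\|v_x\|\le1$ and $\|\vartheta_\theta\|\le R$ such that $\theta(x)=\langle\vartheta_\theta,v_x\rangle$ for all $x\in X$ and $\theta\in\mathcal F$. Put
$$\Gamma_n(\mathcal F)=\sup_{|X|\le n}\gamma_2(\mathcal F|_X).$$

If $b=\sup_{\theta,x}|\theta(x)|$, then $b\le\Gamma_n(\mathcal F)\le b\sqrt n$. We assume that $b$ is finite. For measurability, we also assume that $\mathcal F$ has a countable subclass that is dense under pointwise convergence.

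**Theorem 2.4 (Duality, [LSŠ08]).** *For finite $X$ and $\mathcal F$, the norm $\gamma_2(\mathcal F|_X)$ is the maximum, over probability vectors $u$ on $X$ and $\mu$ on $\mathcal F$, of the sum of the singular values of the matrix $\big(\sqrt{u_x\mu_\theta}\,\theta(x)\big)_{x,\theta}$.*

## 3 Converting Samples Without the Density Ratio

In this section we prove a bound that holds for every pair of distributions. All our other upper bounds follow from it.

A *kernel rule* is a measurable map from a list of points to a positive semidefinite matrix $G$ with diagonal at most one, such that permuting the points permutes the rows and columns of $G$. Algorithm 1 applies such a rule to a pooled sample $x_1,\dots,x_{\bar n}$, and factors $G_{ik}=\langle v_i,v_k\rangle$. Let $\vartheta$ be the shortest vector with $\langle\vartheta,v_i\rangle=\ln w(x_i)$ for all $i$, and put
$$R_*^2=\mathbb E\|\vartheta\|^2,$$
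with $\|\vartheta\|=\infty$ if there is no such vector. The algorithm knows neither $\vartheta$ nor $R_*$.

**Theorem 3.1.** *Let $B\ge1$, $0<\beta\le1/10$, $N\ge1$ and $m\ge\beta^{-2}$. Put $\eta=\Pr_{x\sim p_{\rm te}}[w(x)>B]$. Algorithm 1 uses at most $n_{\rm te}=(1+4\beta)m+7N$ test samples and $e^{5\beta}Bn_{\rm te}$ training samples. Its error $\delta$ satisfies*
$$\delta^2\le C\left(\frac{R_*^2\,m}{\beta^5N}+m\eta+e^{-c\beta^2m}\right).$$
*Given $G$, it runs in time $O(\bar n^3)$, where $\bar n=O(B(m+N))$.*

The algorithm has $J=\lceil\beta m\rceil$ *levels* $j=0,\dots,J-1$. Its parameters are
$$M=e^{5\beta}B,\qquad a_j=\frac{\beta^2}{5\cdot2^{j}},\qquad n_j=\left\lceil\frac{(1+M)N}{2^j}\right\rceil,$$
$$L=\lceil(1+\beta)(1+M)m\rceil,\qquad \bar n=L+2\sum_jn_j .$$
Level $j$ holds a state $z_j\in\mathbb R^{\bar n}$. At index $i$ its *scores* are
$$\ell_j^\pm(z)=\langle z,v_i\rangle\pm\tfrac12a_j\|v_i\|^2 .$$
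Let $\alpha:\mathbb R\to[0,1]$ equal one up to $\ln B+2\beta$, equal zero from $\ln B+3\beta$ on, and be linear in between. With all scores evaluated at the current states, define
$$r_j=\prod_{k<j}\big(1-\alpha(\ell_k^+)\big),\qquad P_j^+=r_j\,\alpha(\ell_j^+),\qquad P_j^-=r_j\,\alpha(\ell_j^-)\,\frac{e^{\ell_j^-}}{M}.$$

**Algorithm 1: Sample conversion**

1. **Pool.** For each $i\le\bar n$, draw a flag $s_i\sim\mathrm{Ber}(1/(1+M))$. Let $x_i$ be a fresh test sample if $s_i=1$, and a fresh training sample otherwise. Return $\bot$ if a sample budget is exceeded.
2. **Factor.** Compute $G$ and the vectors $v_i$. Split the indices into one block of length $2n_j$ for each level, and an output block of length $L$.
3. **Warm up.** For each level $j$, draw $z_j\sim\mathcal N(0,a_jI)$, and draw $T_j$ uniformly from $\{n_j,\dots,2n_j-1\}$. For each of the first $T_j$ indices $i$ of its block, perform
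$$y=z_j+a_js_iv_i,\qquad s'\sim\mathrm{Ber}\!\left(\frac{e^{\ell_j^-(y)}}{M+e^{\ell_j^-(y)}}\right),\qquad z_j\leftarrow y-a_js'v_i .$$
4. **Select.** For each index $i$ of the output block:
   - If $s_i=1$, choose level $j$ with probability $P_j^+$, add $a_jv_i$ to $z_j$, and set $s_i'=0$. With the remaining probability $r_J$, *abort* and return $\bot$.
   - If $s_i=0$, choose level $j$ with probability $P_j^-$, subtract $a_jv_i$ from $z_j$, and set $s_i'=1$. With the remaining probability, set $s_i'=0$.
5. **Return** the first $m$ samples with $s_i'=1$, with their labels. Return $\bot$ if there are fewer than $m$.

The returned samples are training samples with distinct indices, chosen without reading labels. The guarantee therefore also holds for noisy labels whose conditional law given $x$ is the same in both domains.

**The idea.** Condition on the points. The flags are then independent, with
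$$\sigma_i:=\Pr[s_i=1]=\frac{w_i}{w_i+M},\qquad w_i=w(x_i).$$
We want new flags with the same law, none of which lands on a test point.

Let $\pi_j=\mathcal N(\vartheta,a_jI)$. Its density satisfies
$$\frac{\pi_j(z+a_jv_i)}{\pi_j(z)}=w_i\,e^{-\ell_j^+(z)},\qquad\text{and}\qquad \ell_j^-(z+a_jv_i)=\ell_j^+(z).\tag{1}$$
The unknown $w_i$ appears both in (1) and in the odds of the flag, so it cancels from the detailed balance condition. If the states had the laws $\pi_j$, the new flags would have exactly the right law.

We cannot sample from $\pi_j$, and the warm-up need not bring the states close to it. It only needs to make their laws almost invariant under a fresh step. The levels handle the occasional large score, by passing that point to a level with less noise.

**The analysis.** The four lemmas below are conditional on the points and the $T_j$. Their proofs are in Appendix A.

For a law $\nu$ with $\psi=\sqrt{d\nu/d\pi_j}$, we measure the failure of invariance by
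$$\mathcal E_{j,i}(\nu)=\sigma_i\,\mathbb E_{z\sim\pi_j}\left[\frac{M}{M+e^{\ell_j^+(z)}}\big(\psi(z+a_jv_i)-\psi(z)\big)^2\right].$$

**Lemma 3.2 (Warm-up).** *A warm-up step of level $j$ at index $i$, started from the law $\nu$, decreases $D_{KL}(\nu\|\pi_j)$ by at least $\mathcal E_{j,i}(\nu)$.*

To analyze the selection step, we let it continue after an abort, with the states unchanged and $s_i'=1$. Write $z=(z_j)_j$ and $\pi=\bigotimes_j\pi_j$. Let $z'$ be the state after the step at index $i$, and define
$$Q_iF(z)=\mathbb E\big[F(z')\,\mathbf 1\{\text{no abort}\}\mid z\big].$$

**Lemma 3.3 (Reversibility).** *We always have $\sum_jP_j^-\le e^{-\beta}$. The step $(z,s_i)\mapsto(z',s_i')$ is reversible with respect to $\pi\otimes\mathrm{Ber}(\sigma_i)$, and $Q_i$ is self-adjoint on $L_2(\pi)$. If $w_i\le B$, then $0\preceq I-Q_i\preceq(2-\beta/4)I$.*

Let $\nu_j$ be the law of $z_j$ after the warm-up. The levels use disjoint blocks, so they are independent of one another and of the flags in the output block. Put $\psi_j=\sqrt{d\nu_j/d\pi_j}$ and $\psi(z)=\prod_j\psi_j(z_j)$. Let $Y$ be the list of new flags, or $\bot$ if there is an abort.

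**Lemma 3.4 (Errors add).** *If $w_i\le B$ throughout the output block, then, with $i$ ranging over that block,*
$$d_H\Big(Y,\ \bigotimes_i\mathrm{Ber}(\sigma_i)\Big)^2\le\frac8\beta\sum_i\langle\psi,(I-Q_i)\psi\rangle_{\pi}.$$

**Lemma 3.5 (Error of one step).** *If $w_i\le B$, then*
$$\langle\psi,(I-Q_i)\psi\rangle_\pi\le\frac{128}{\beta^2}\sum_j16^{-j}\,\mathcal E_{j,i}(\nu_j)+16^{-J}\sigma_i .$$

### Proof of Theorem 3.1

Assume $R_*<\infty$, and ignore the sample budgets for now. Let $\nu_{j,t}$ be the conditional law of $z_j$ after $t$ warm-up steps, given the points. For an index $i$ not used in those steps, put
$$e_j(t)=\mathbb E\,\mathcal E_{j,i}(\nu_{j,t}).$$
This does not depend on $i$. Indeed, swapping two unused points preserves the law of the pooled sample. It changes the vectors and $\vartheta$ only by an isometry and the corresponding relabeling.

Take $i$ to be the next index of block $j$. Lemma 3.2 then telescopes to
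$$\sum_{t<2n_j}e_j(t)\le\mathbb E\,D_{KL}\big(\mathcal N(0,a_jI)\,\|\,\pi_j\big)=\frac{R_*^2}{2a_j}.\tag{2}$$

Since $p_{\rm tr}(w>B)\le\eta/B$, each pooled point has $w_i>B$ with probability at most $3\eta/(1+M)$. Also $L\le2(1+M)m$. So the output block contains such a point with probability at most $6m\eta$. On that event we bound the conditional $d_H^2$ by one, and otherwise we apply Lemmas 3.4 and 3.5.

Using $\mathbb E\sigma_i=1/(1+M)$ and $L/n_j\le2^{j+1}m/N$, the average conditional $d_H^2$ is at most
$$6m\eta+\frac{Cm}{\beta^3N}\sum_j8^{-j}\sum_{t=n_j}^{2n_j-1}e_j(t)+\frac{16m}{\beta}\,16^{-J}.\tag{3}$$
By (2), the middle term is $O(R_*^2m/(\beta^5N))$. Since $m\ge\beta^{-2}$, we have $m/\beta\le(\beta m)^3$, so the last term is $O(e^{-\beta m})$.

Thus (3) bounds $d_H^2$ between the output block with its new flags and a fresh pooled sample of length $L$. In a fresh pooled sample, the flagged points are independent draws from $p_{\rm te}$. There are at least $m$ of them except with probability $e^{-c\beta^2m}$. Post-processing gives the error bound.

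Finally, $\bar n\le(1+M)((1+2\beta)m+6N)$. By the Chernoff bound, a budget is exceeded with probability at most $2e^{-\beta^2m/3}$, which the last error term absorbs. Factoring $G$ takes time $O(\bar n^3)$, and each step takes time $O(J\bar n)$. ∎

## 4 Arbitrary Classes and the Factorization Norm

We now bound the error for an arbitrary class from both sides.

**Theorem 4.1.** *For every class $\mathcal F$, every $B\ge1$ and every $n\ge7Bm$,*
$$\mathrm{err}(\mathcal F,B,n,m)\le C\,\Gamma_n(\mathcal F)\sqrt{Bm/n}+Ce^{-cm}.$$

*Proof.* We may assume $m\ge100$. Apply Theorem 3.1 with $\beta=1/10$ and $N=n/(40B)$, so that $\bar n\le n$. Write $\Gamma=\Gamma_n(\mathcal F)$.

On the pooled points there is a rational positive definite matrix $K$, with diagonal at most one, such that $\theta^\top K^{-1}\theta\le2\Gamma^2$ for the value vector of every $\theta\in\mathcal F$. To find one, halve an optimal Gram matrix, add $I/4$, and round. Taking the first such matrix in an enumeration is a measurable choice. Averaging this choice over all orderings of the points makes it a kernel rule, and keeps the bound by convexity.

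If $\ln w=\theta-A$, then $|A|\le\sup|\theta|\le\Gamma$. So the rule $G=(K+\mathbf 1\mathbf 1^\top)/2$ has $R_*^2\le2(2\Gamma^2+A^2)\le6\Gamma^2$. ∎

Call $\mathcal F$ *normalized* if it contains the zero function and all its members vanish at a common point $x_0$. The first condition says that there might be no shift. The second is no restriction, since subtracting $\theta(x_0)$ from $\theta$ does not change $\mathcal F+\mathbb R$.

**Theorem 4.2.** *There is an absolute $c_0>0$ such that the following holds. Let $m\le n$, and let $\mathcal F$ be any normalized class with $\sup_{\theta,x}|\theta(x)|\le c_0n^{-3}$. Then*
$$\mathrm{err}(\mathcal F,2,n,m)\ge\frac{\Gamma_n(\mathcal F)}{256(1+\ln n)}\sqrt{\frac mn}.$$
*This holds even if the converter knows $p_{\rm te}$.*

Every bounded class meets the size condition after rescaling, and $\Gamma_n(t\mathcal F)=t\,\Gamma_n(\mathcal F)$. For shifts of polynomially small strength and $C\ln n\le m\le n/14$, Theorems 4.1 and 4.2 agree up to a factor $O(\log n)$.

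Some size condition is needed in a statement about all classes. The $n$ rows of a Hadamard matrix have $\Gamma_n=\sqrt n$, but a strong shift from so small a class can simply be learned. Sections 5 and 6 give lower bounds that have no such condition.

The proof starts from a set of points on which no value can be predicted linearly from the others. The following lemma is proved in Appendix B.

**Lemma 4.3.** *Suppose $\Gamma_n(\mathcal F)>0$. There are a set $S$ of $k\le n$ points, a finitely supported distribution $\mu$ on $\mathcal F$, and $V>0$ with*
$$\sqrt{kV}\ge\frac{\Gamma_n(\mathcal F)}{4(1+\ln n)},$$
*such that for every $x\in S$ and all real coefficients $h_y$,*
$$\mathbb E_{\theta\sim\mu}\Big(\sum_{y\in S}h_y\theta(y)\Big)^2\ge h_x^2\,V .$$

### Proof of Theorem 4.2

Let $b=\sup|\theta(x)|$ and $\Gamma=\Gamma_n(\mathcal F)$, and assume $b>0$. Take $S,k,\mu,V$ from Lemma 4.3. Then $x_0\notin S$ and $\sqrt V\ge b/(8n)$.

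Let $p_{\rm te}$ give mass $\lambda=1/(4n)$ to each point of $S$, and the rest to $x_0$. For $\theta\in\mathcal F$, let the training distribution be proportional to $e^{-\theta}p_{\rm te}$. Then $\ln w\in\mathcal F+\mathbb R$ and $w\le e^{2b}\le2$.

Consider a rule as in Fact 2.2 with error $\delta$. We may assume $\delta\le\Gamma\le c_0n^{-5/2}$, as otherwise we are done. For $x\in S$, let $Y_x$ count the copies of $x$ in the output, with $Y_x=0$ on failure. Put $g_x(\theta)=\mathbb E_\theta Y_x$.

*Accuracy keeps $g$ almost constant.* For a unit vector $u\in\mathbb R^S$, let $Z=\sum_xu_x(Y_x-m\lambda)$. Then $|Z|\le2m$. Under the ideal law $P^*$, it has mean zero and second moment at most $m\lambda$.

Let $P$ be the actual law and $\Delta=\sqrt P-\sqrt{P^*}$. We have $P-P^*=2\Delta\sqrt{P^*}+\Delta^2$ and $\sum\Delta^2\le2\delta^2$. Hence
$$\mathbb E_PZ\le2\sqrt2\,\delta\sqrt{m\lambda}+4m\delta^2\le4\delta\sqrt{m\lambda}.$$
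So $\|g(\theta)-m\lambda\mathbf 1\|\le4\delta\sqrt{m\lambda}$ for every $\theta\in\mathcal F$, including $\theta=0$. It follows that
$$\|g(\theta)-g(0)\|\le8\delta\sqrt{m\lambda},\qquad g_x(0)\ge m\lambda/2.\tag{4}$$

*Selecting training points forces $g$ to move.* Let $N_y$ count the training samples equal to $y$. The likelihood ratio of the data under $\theta$ and under $0$ is
$$\frac{\exp\big(-\sum_{y\in S}\theta(y)N_y\big)}{(\mathbb E_{p_{\rm te}}e^{-\theta})^n}=1-\sum_{y\in S}\theta(y)\big(N_y-\tfrac14\big)+O(n^2b^2),$$
uniformly over the data. Put $H_{xy}=\mathbb E_0[Y_x(N_y-\frac14)]$. Then
$$g_x(\theta)-g_x(0)=-\sum_yH_{xy}\theta(y)+O\big(n^2b^2g_x(0)\big).$$

Since $Y_x>0$ implies $N_x\ge1$, we have $H_{xx}\ge\frac34g_x(0)$. Also $n^2b^2\le8c_0\sqrt V$. For small $c_0$, Lemma 4.3 therefore gives
$$\Big(\mathbb E_{\mu}\big(g_x(\theta)-g_x(0)\big)^2\Big)^{1/2}\ge\tfrac12g_x(0)\sqrt V\ge\tfrac14m\lambda\sqrt V .$$
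Square, sum over $x$, and compare with (4). This gives $64\delta^2m\lambda\ge kV(m\lambda)^2/16$, that is, $\delta\ge\frac1{64}\sqrt{kVm/n}$. ∎

## 5 Reproducing Kernel Hilbert Spaces

In this section $\mathcal H$ is an RKHS whose kernel satisfies $K(x,x)\le1$, and $\mathcal F$ is its ball of radius $R$. This covers Gaussian kernels, and exponential families with bounded sufficient statistic in any dimension and with any base measure. The uniform bound on the kernel is stronger than the moment bound used in [AB25].

**Theorem 5.1.** *Let $0<\delta\le c$ and $m\ge C\ln(1/\delta)$.*

1. *A polynomial-time converter has error at most $\delta$ on all pairs with $\ln w\in\mathcal F+\mathbb R$ and $w\le B$. It uses $n_{\rm te}=O(m(1+R^2/\delta^2))$ test samples and $O(Bn_{\rm te})$ training samples.*
2. *There is a fixed kernel such that, for all $B\ge2$ and $R\ge2\ln B$, every converter with this guarantee needs $\Omega(BR^2m/\delta^2)$ training samples, even if it knows $p_{\rm te}$.*

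Part 1 is Theorem 3.1 with $\beta=1/10$, $N=1+CR^2m/\delta^2$ and $G_{ik}=(K(x_i,x_k)+1)/2$. For this rule $R_*^2\le4R^2$. Part 2 is proved in Appendix C.

Consequently, a task that can be solved with probability $0.9$ from $m$ labeled test samples can be solved with probability $0.8$ from $O(B(1+R^2)m)$ samples under the shift. The same procedure is used, and only $\max(m,C)$ labels are read. Mean estimation is the case $m=O(\varepsilon^{-2})$.

For a fixed pair, even the constant factor disappears. The proof is in Appendix C.

**Theorem 5.2.** *Fix a pair with $\ln w\in\mathcal H+\mathbb R$ and $w\le B$, and fix $\beta\in(0,1/10]$. With the kernel rule above and $N=\beta m$, Algorithm 1 uses $(1+O(\beta))m$ test samples and $(1+O(\beta))Bm$ training samples. Its error tends to zero as $m\to\infty$.*

When $B$ is the essential supremum of $w$, no rule that selects distinct training samples does better, even if it knows $w$. For $B'<B$ and $S=\{w>B'\}$, the output needs about $mp_{\rm te}(S)\ge mB'p_{\rm tr}(S)$ points of $S$. Only about $n_{\rm tr}p_{\rm tr}(S)$ are available.

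**Remark 5.3 (Misspecification).** The model need not be exact. Use the rule $G=(K+I)/2$ with the parameters of Theorem 4.1, and let $\bar p$ be the law of a pooled point. For any $h\in\mathcal H$, the identity part of $G$ represents the residual $\ln w-h$. Hence $R_*^2\le2\|h\|_{\mathcal H}^2+2n\,\mathbb E_{\bar p}(\ln w-h)^2$. For every pair with $w\le B$, this gives
$$\delta^2\le CBm\inf_{h\in\mathcal H}\left\{\frac{\|h\|_{\mathcal H}^2}{n}+\mathbb E_{\bar p}(\ln w-h)^2\right\}+Ce^{-cm}.$$
This is an approximation error at regularization $1/n$. The variance term that accompanies it in density ratio estimation is absent.

## 6 Sparse Exponential Families

The analysis in [AB25] passes through Rademacher complexity, which hardly distinguishes an $\ell_1$ ball from a kernel ball. For conversion, the two differ polynomially, even for shifts of constant size and at constant error.

**Theorem 6.1.** *Let $m\ge1000$ and $D=m^6$. Let $\mathcal F$ consist of the functions $x\mapsto\langle a,x\rangle$ on $\{\pm1\}^D$ with $\|a\|_1\le1$. If $n\le\lfloor m/1000\rfloor^2$, then $\mathrm{err}(\mathcal F,e^2,n,m)>1/2$. This holds even when $p_{\rm tr}$ is known to be uniform.*

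The proof, in Appendix D, hides a small bias in about $m/1000$ coordinates. An observer who knows these coordinates detects the bias from $m$ samples. The converter cannot locate them, and it has too few training points to reproduce the bias without doing so.

## References

[AB25] D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

[Ade26] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[BJ22] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 2022.

[BP23] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[Cre83] M. Creutz. Microcanonical Monte Carlo simulation. *Physical Review Letters*, 1983.

[Gao15] J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 2015.

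[GS23] F. R. Guo and R. D. Shah. Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739, 2023.

[HSG+06] J. Huang, A. Smola, A. Gretton, K. Borgwardt and B. Schölkopf. Correcting sample selection bias by unlabeled data. *NIPS*, 2006.

[Kel79] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[Lei26] Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.

[LSS22] Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

[LSŠ08] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[MNT20] J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

[PDLB22] S. Park, E. Dobriban, I. Lee and O. Bastani. PAC prediction sets under covariate shift. *ICLR*, 2022.

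[Shi00] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

[TM99] L. Tierney and A. Mira. Some adaptive Monte Carlo methods for Bayesian inference. *Statistics in Medicine*, 1999.

[TSPP23] N. Thams, S. Saengkyongam, N. Pfister and J. Peters. Statistical testing under distributional shifts. *Journal of the Royal Statistical Society, Series B*, 2023.

## A Proofs from Section 3

We drop the indices $i$ and $j$ when they are fixed.

### Proof of Lemma 3.2

First let $(z,s)\sim\pi_j\otimes\mathrm{Ber}(\sigma)$ and $y=z+asv$. By (1), the conditional odds of $s=1$ given $y$ are
$$\frac{\sigma\,\pi_j(y-av)}{(1-\sigma)\,\pi_j(y)}=\frac{e^{\ell^-(y)}}{M}.$$
So the step resamples the flag given $y$. The old state $z$ and the new state $z'$ are conditionally independent and identically distributed. Upward and downward moves contribute equally to the mean squared increment, which gives
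$$\mathbb E\,\mathrm{Var}(\psi(z)\mid y)=\tfrac12\mathbb E(\psi(z')-\psi(z))^2=\mathcal E(\nu).$$

Put $\rho=\psi(z)^2$ and $\bar\rho=\mathbb E[\rho\mid y]$. When the step starts from $\nu$, the new law has density $\mathbb E[\bar\rho\mid z']$ with respect to $\pi_j$. By Jensen's inequality, its divergence from $\pi_j$ is at most $\mathbb E\,\bar\rho\ln\bar\rho$. The decrease is therefore at least
$$\mathbb E\,\rho\ln\frac{\rho}{\bar\rho}\ge\mathbb E\big(\sqrt\rho-\sqrt{\bar\rho}\big)^2\ge\mathbb E\,\mathrm{Var}(\psi(z)\mid y).$$
The first inequality is $D_{KL}\ge2d_H^2$. The second holds because $\sqrt{\bar\rho}$ is a function of $y$. ∎

### Proof of Lemma 3.3

The function $\alpha$ is $(1/\beta)$-Lipschitz, and $e^\ell/M\le e^{-2\beta}$ wherever $\alpha(\ell)>0$. Since $\sum_jP_j^+\le1$ and $\sum_ja_j\le\beta^2$,
$$\sum_jP_j^-\le e^{-2\beta}\sum_jr_j\big(\alpha(\ell_j^+)+a_j/\beta\big)\le e^{-2\beta}(1+\beta)\le e^{-\beta}.$$

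Let $\tilde z$ be $z$ with $a_jv$ added to level $j$. This does not change $r_j$. By (1), the flow from $(\tilde z,0)$ to $(z,1)$ is
$$(1-\sigma)\,\pi(\tilde z)\,P_j^-(\tilde z)=\frac{(1-\sigma)w}{M}\,\pi(z)\,r_j\,\alpha(\ell_j^+(z_j))=\sigma\,\pi(z)\,P_j^+(z).$$
This equals the flow in the opposite direction. All other transitions leave $(z,s)$ unchanged, which proves reversibility. Removing the aborts keeps the joint law of $(z,z')$ symmetric, so $Q$ is a self-adjoint contraction.

If $w\le B$, then $\sigma\le1/2$. The state stays put without an abort with probability at least $(1-\sigma)(1-e^{-\beta})\ge\beta/4$. So $Q-\frac\beta4I$ is again a self-adjoint sub-Markov operator, and $Q\succeq(\frac\beta4-1)I$. ∎

### Proof of Lemma 3.4

Number the output indices $1,\dots,L$. Let $\mathbb E$ refer to the process $z^{(0)},\dots,z^{(L)}$ started from $\pi$. By Lemma 3.3 and induction,
$$(z^{(L)},s_1',\dots,s_L')\sim\pi\otimes\bigotimes_i\mathrm{Ber}(\sigma_i).$$
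The actual process has density $\psi(z^{(0)})^2$ with respect to this one. So for $b\in\{0,1\}^L$, the actual and ideal probabilities are
$$\mathbb E\big[\psi(z^{(0)})^2\,\mathbf 1\{s'=b,\ \text{no abort}\}\big]\qquad\text{and}\qquad\mathbb E\big[\psi(z^{(L)})^2\,\mathbf 1\{s'=b\}\big].$$
The second formula uses the independence of $z^{(L)}$ and the new flags. Apply Cauchy–Schwarz for each $b$ and sum. The squared Hellinger distance is then at most
$$u:=1-\mathbb E\big[\psi(z^{(0)})\psi(z^{(L)})\mathbf 1\{\text{no abort}\}\big]=1-\langle\psi,Q_L\cdots Q_1\psi\rangle .$$

Put $A_t=I-Q_t$, $\phi_0=\psi$ and $\phi_t=Q_t\phi_{t-1}$. Norms and inner products are now in $L_2(\pi)$. By Lemma 3.3,
$$\|\phi_{t-1}\|^2-\|\phi_t\|^2=\langle\phi_{t-1},(2A_t-A_t^2)\phi_{t-1}\rangle\ge\tfrac\beta4\langle\phi_{t-1},A_t\phi_{t-1}\rangle .$$
Also $\|\phi_L\|^2\ge2\langle\psi,\phi_L\rangle-1=1-2u$. Summing over $t$ gives $\sum_t\langle\phi_{t-1},A_t\phi_{t-1}\rangle\le8u/\beta$. Since $A_t\succeq0$,
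$$u=\sum_t\langle\psi,A_t\phi_{t-1}\rangle\le\Big(\sum_t\langle\psi,A_t\psi\rangle\Big)^{1/2}\Big(\frac{8u}\beta\Big)^{1/2}.$$
Rearranging proves the lemma. ∎

### Proof of Lemma 3.5

We first show that an almost invariant level rarely has a large score.

**Lemma A.1.** *If $w\le B$, then $\nu_j(\ell_j^+>\ln B+2\beta)\le\frac1{16}+126\,\beta^{-2}\mathcal E_j(\nu_j)$.*

*Proof.* Put $h=a\|v\|^2\le\beta^2/5$ and $F(t)=\nu_j(\ell^+>t)$. Substituting $z+av$ for $z$ and using (1),
$$F(t+h)=\mathbb E_{\pi_j}\big[we^{-\ell^+(z)}\,\mathbf 1\{\ell^+(z)>t\}\,\psi_j(z+av)^2\big].$$

Let $t\ge\ln B+\beta$. For $\ell>t$ we have $we^{-\ell}\le e^{-\beta}$, and also
$$we^{-\ell}=(w+M)\Big(e^{-\ell}+\frac1M\Big)\frac{\sigma M}{M+e^\ell}\le4e^{5\beta}\,\frac{\sigma M}{M+e^\ell}\le\frac{7\sigma M}{M+e^\ell}.$$
Write $\psi_j(z+av)$ as $\psi_j(z)$ plus an increment. Minkowski's inequality gives
$$\sqrt{F(t+h)}\le e^{-\beta/2}\sqrt{F(t)}+\sqrt{7\mathcal E_j(\nu_j)}.$$

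Iterate this $\lceil4/\beta\rceil$ times from $t=\ln B+\beta$. The threshold rises by at most $\beta$, and $1-e^{-\beta/2}\ge\beta/3$. Hence
$$\sqrt{F(\ln B+2\beta)}\le e^{-2}+\frac3\beta\sqrt{7\mathcal E_j(\nu_j)}.$$
Squaring proves the claim, as $2e^{-4}<1/16$. ∎

We return to Lemma 3.5. By reversibility, for $z\sim\pi$,
$$\langle\psi,(I-Q)\psi\rangle=\tfrac12\mathbb E(\psi(z')-\psi(z))^2+\mathbb E\big[\psi(z)^2\mathbf 1\{\text{abort}\}\big].$$
The first term equals the contribution of the upward moves alone. Define
$$o_j=\mathbb E_{\nu_j}[1-\alpha(\ell_j^+)],\qquad d_j=\sigma\,\mathbb E_{\pi_j}\big[\alpha(\ell_j^+)\,(\psi_j(z+a_jv)-\psi_j(z))^2\big].$$
Because $\psi$ is a product, the quadratic form equals
$$\sum_jd_j\prod_{k<j}o_k+\sigma\prod_{k<J}o_k .$$
This is $D_0$ in the recursion $D_J=\sigma$, $D_j=d_j+o_jD_{j+1}$. We bound its three ingredients.

- Each $D_j$ is the same quadratic form for the algorithm that uses only levels $j,\dots,J-1$, to which Lemma 3.3 applies unchanged. It equals one minus an inner product of nonnegative functions, so $D_j\le1$.
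- Since $\alpha(\ell)\le2M/(M+e^\ell)$, we have $d_j\le2\mathcal E_j(\nu_j)$.
- By Lemma A.1, $o_j\le\frac1{16}+126\beta^{-2}\mathcal E_j(\nu_j)$.

Together these give $D_j\le128\beta^{-2}\mathcal E_j(\nu_j)+D_{j+1}/16$. Unrolling the recursion proves the lemma. ∎

## B Proofs from Section 4

### Proof of Lemma 4.3

Write $\Gamma=\Gamma_n(\mathcal F)$. Choose a set $X$ of at most $n$ points and a finite subclass whose $\gamma_2$ norm on $X$ is at least $\Gamma/2$. A finite subclass suffices because $\mathcal F|_X$ is a bounded subset of $\mathbb R^X$, and passing to a Euclidean $\epsilon$-net changes $\gamma_2$ by at most $\epsilon$.

Take $u$ and $\mu$ from Theorem 2.4, and put $\xi_x=(\sqrt{\mu_\theta}\,\theta(x))_\theta$. Let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of $\sum_xu_x\xi_x\xi_x^\top$, padded with zeros. At most $n$ are nonzero, and $\sum_is_i\ge\Gamma/2$.

Let $V_k=\sum_{i\ge k}s_i^2$. Since $V_k\ge ks_{2k-1}^2$,
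$$\frac\Gamma2\le2\sum_{k\le n}s_{2k-1}\le2\sum_{k\le n}\frac{\sqrt{kV_k}}k\le2(1+\ln n)\max_k\sqrt{kV_k}.$$
Fix a maximizing $k$ and put $V=V_k>0$. Let $S\subseteq X$ be a set of $k$ points whose vectors $\xi_x$ span a parallelepiped of maximum volume. This volume is positive, because $V_k>0$.

For $x\in S$, let $E$ be the span of the other $k-1$ vectors. Replacing $x$ by another point cannot increase the volume. Therefore
$$\mathrm{dist}(\xi_x,E)^2\ge\sum_{y\in X}u_y\,\mathrm{dist}(\xi_y,E)^2\ge V_k .$$
The last step holds because a subspace of dimension $k-1$ captures at most the top $k-1$ eigenvalues. Finally,
$$\mathbb E_\mu\Big(\sum_{y\in S}h_y\theta(y)\Big)^2=\Big\|\sum_{y\in S}h_y\xi_y\Big\|^2\ge h_x^2\,\mathrm{dist}(\xi_x,E)^2\ge h_x^2V.\qquad∎$$

## C Proofs from Section 5

### Proof of Theorem 5.1, Part 2

On $\{0,1,2,\dots\}$, let $K(x,y)=\frac12(1+\mathbf 1\{x=y\})$ for $x,y\ge1$, and let $K$ vanish when either argument is zero. A function that vanishes at zero and equals $b+t_x$ for $x\ge1$ has squared norm at most $2b^2+2\sum_xt_x^2$.

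Fix a large constant $C_1$, and put
$$k=\left\lceil\frac{R^2m}{(C_1\delta)^2}\right\rceil,\qquad t=\frac R{2\sqrt k}.$$
Note that $R>1$. For $\delta\le1/(10C_1)$ we have $k\ge100m$ and $C_1\delta/3\le t\sqrt m\le1/20$.

*The instances.* Let $p_{\rm te}(0)=1/2$ and $p_{\rm te}(x)=1/(2k)$ for $1\le x\le k$. For uniformly random signs $\tau\in\{\pm1\}^k$, let $p_{\rm tr}$ be proportional to the weights
$$\lambda_0=Bk/8,\qquad\lambda_x=e^{t\tau_x}/4 .$$
Then $w(0)\le\frac12+e^t/B\le B$ and $w(x)\le Be^t/4+e^{2t}/2\le B$. Moreover $\ln(w(x)/w(0))=\ln(B/2)-t\tau_x$. This extends to a function of squared norm at most $2\ln^2B+2kt^2\le R^2$. So every instance is in the model.

*What the converter knows.* Suppose that a rule as in Fact 2.2 uses $n_{\rm tr}\le Bk/16$ training samples. Draw independent counts $N_x\sim\mathrm{Poisson}(\lambda_x)$, put these points in random order, and give the rule the first $n_{\rm tr}$. There are enough points except with probability $e^{-Bk/64}\le e^{-m}$, and in that case we return $\bot$.

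Given the counts, the signs are independent. If $N_x\ge1$, the odds of $\tau_x=1$ are
$$\exp\big(2tN_x-\tfrac12\sinh t\big)\ge e^t,$$
so $\tau_x=1$ with probability at least $\frac12+\frac t5$. The ordering, the test samples and the rule's coins reveal nothing further about $\tau$.

*The test.* Let $r$ be an odd integer in $[m/8,m/4]$. Let $\mathcal A$ be the event that the output contains at least $r$ distinct nonzero points, and the signs of the first $r$ of them have negative sum.

The ideal output is independent of $\tau$, and each of its draws is a new nonzero point with probability at least $0.49$. So the ideal probability of $\mathcal A$ is at least $\frac12-e^{-cm}$. The actual probability is at most
$$\Pr\big[\mathrm{Bin}(r,\tfrac12+\tfrac t5)<r/2\big]+e^{-m}\le\tfrac12-ct\sqrt m+e^{-m}.$$
Here we used that $\Pr[\mathrm{Bin}(r,p)<r/2]$ has derivative $-r\binom{r-1}{(r-1)/2}(p(1-p))^{(r-1)/2}$ in $p$. This is at most $-c\sqrt r$ for $|p-\frac12|\le1/(4\sqrt r)$.

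It follows that $\sqrt2\,\delta\ge cC_1\delta/3-2e^{-cm}$, where $c$ does not depend on $C_1$. This is false when $C_1$ is large and $m\ge C\ln(1/\delta)$. Hence $n_{\rm tr}>Bk/16$. ∎

### Proof of Theorem 5.2

The sample counts follow from Theorem 3.1.

For a fixed kernel, the number $e_j(t)$ does not depend on $m$. To see this, consider the span of the $t$ vectors used so far and the fresh vector. The component of $z_j$ orthogonal to this span never moves. It is independent of the other component under both $\nu_{j,t}$ and $\pi_j$, so it factors out of $\mathcal E_{j,i}$. What remains is determined by the kernel and by $w$ on these $t+1$ points.

Letting $m$ grow in (2) now gives $\sum_{t\ge0}e_j(t)\le C'2^j$, where $C'$ depends only on $\beta$, the kernel and the pair. With $N=\beta m$, the middle term of (3) is at most
$$C\beta^{-4}\sum_{j\ge0}8^{-j}\sum_{t\ge n_j}e_j(t).$$
For each $j$ we have $n_j\to\infty$, so the inner sum tends to zero. The $j$-th summand is at most $C'4^{-j}$, so the whole expression tends to zero by dominated convergence. We have $\eta=0$, and the remaining error terms are exponentially small. ∎

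## D Proofs from Section 6

### Proof of Theorem 6.1

Let $k=\lfloor m/1000\rfloor$, so that $n\le k^2$. Form $k$ disjoint groups of $g=\lfloor D/k\rfloor$ coordinates. Choose an index $i_b$ uniformly and independently from each group $b$, and put $a=\frac1k\sum_be_{i_b}$.

Let $p_{\rm tr}$ be uniform and $p_{\rm te}\propto e^{\langle a,x\rangle}$. Then $w\le e^2$. Under $p_{\rm te}$ the coordinates are independent. The chosen ones have mean $\tanh(1/k)$, and the others are uniform.

*The posterior is spread out.* Let $S_i$ be the sum of coordinate $i$ over the test sample. Given that sample, the $i_b$ are independent. Within a group, the posterior probability $\omega_i$ of coordinate $i$ is proportional to $e^{S_i/k}$. Put $\omega_i=0$ outside the groups.

By the inequality between arithmetic and harmonic means,
$$\omega_{i_b}\le\frac1{(g-1)^2}\sum_{i\ne i_b}e^{(S_{i_b}-S_i)/k},$$
where the sum is over group $b$. Each summand has expectation $\cosh(2/k)^n\le e^2$. Hence
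$$\mathbb E\|\omega\|^2=\sum_b\mathbb E\,\omega_{i_b}\le\frac{e^2k}{g-1}.$$

The training sample is independent of $\omega$. For training samples $x,x'$ with different indices, the sums $\sum_i\omega_ix_i$ and $\sum_i\omega_ix_ix_i'$ each have second moment $\mathbb E\|\omega\|^2$. There are at most $n^2\le k^4$ such sums, and $e^2k^5/(g-1)\le10^{-8}$. So with probability at least $0.99$, all of them are at most $10^{-3}$ in absolute value. Call such data *typical*.

*The test.* Let $\mathcal A$ be the event that the output consists of $m$ distinct points and
$$Z:=\sum_{x\in\text{output}}\ \sum_bx_{i_b}\ge m/2 .$$

Consider a rule as in Fact 2.2. Condition on typical data and on the rule's coins, and suppose that its output points are distinct. Over the posterior, $Z$ has mean at most $m/1000$. Its variance is at most
$$\sum_i\omega_i\Big(\sum_{x\in\text{output}}x_i\Big)^2\le mk+\frac{m^2}{1000}\le\frac{m^2}{500}.$$
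By Chebyshev's inequality, and adding the atypical data, the actual probability of $\mathcal A$ is at most $0.02$.

For the ideal output, $Z$ has mean $mk\tanh(1/k)\ge0.76m$ and variance at most $mk\le m^2/1000$. Two points coincide with probability at most $m^22^{-(D-k)}$. So the ideal probability of $\mathcal A$ is at least $0.97$.

For some $a$, the total variation distance is therefore at least $0.95$. The Hellinger distance is then at least $0.95/\sqrt2>1/2$. ∎
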